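\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\per}{per}

\title{A Division-Free Proof That the Polynomial Semantics\\
of Probabilistic Circuits Are Equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution on $n$ binary variables can be stored as an arithmetic circuit
for its network, likelihood, generating, or Fourier polynomial. Broadrick,
Zhang, and Van den Broeck proved that these choices are equivalent: a circuit of
size $s$ for one yields a circuit of size $O(sn^2)$ for any other. Existing
proofs introduce divisions and remove them by Strassen's power series method.
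In this paper, we replace that argument with one explicit identity, proved by a
finite difference. It writes the network polynomial as a combination of $n+1$
copies of the generating polynomial, each modified only at its inputs. The
identity also gives size $O(sn)$, and no identity of its kind has fewer terms.
Finally, we give a short proof that likelihoods in categorical generating
circuits are \#P-hard, already for three categories.
\end{abstract}

\section{Introduction}\label{sec:intro}

A probabilistic model is most useful when its marginals can be computed
efficiently. Probabilistic circuits achieve this by encoding a distribution as a
multilinear polynomial and storing that polynomial as an arithmetic circuit
\citep{pcs}. Several encodings are in use: network polynomials
\citep{darwiche}, likelihood polynomials \citep{roth}, generating polynomials
\citep{pgcs}, and Fourier transforms \citep{ccs}. The main theorem of
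\citet{bzv} is that, for binary variables, the choice affects circuit size only
polynomially, whatever the structure of the circuit. It consists of the twelve
transformations in Figure~\ref{fig:main}, the first of which was found
independently by \citet{ab}. We give a short, self-contained proof of all twelve.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,auto,font=\small]
\node (N) at (-1.7,1.6) {$p(x,\bar x)$};
\node (g) at (1.7,1.6) {$g(x)$};
\node (p) at (-3.8,0) {$p(x)$};
\node (q) at (-1.7,-1.6) {$p_{-1,1}(x)$};
\node (M) at (1.7,-1.6) {$\hat p(x,\bar x)$};
\node (f) at (3.8,0) {$\hat p(x)$};
\path[->]
(g) edge[bend left=13] node {1*} (N)
(N) edge[bend left=13] node {2} (g)
(N) edge[bend left=13] node {3} (p)
(p) edge[bend left=13] node {4*} (N)
(p) edge[bend left=13] node {5} (q)
(q) edge[bend left=13] node {6} (p)
(q) edge[bend left=13] node {7*} (M)
(M) edge[bend left=13] node {8} (q)
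(M) edge[bend left=13] node {9} (f)
(f) edge[bend left=13] node {10*} (M)
(f) edge[bend left=13] node {11} (g)
(g) edge[bend left=13] node {12} (f);
\end{tikzpicture}
\caption{The transformations to be proved, numbered as in \citet{bzv}. From a
circuit of size $s$, an unstarred edge produces size $O(s)$ and a starred edge
produces size $O(sn^2)$. All four starred edges come from Lemma~\ref{lem:identity}.}
\label{fig:main}
\end{figure}

The difficulty lies in the starred edges. To pass from the generating polynomial
$g$ to the network polynomial, both earlier proofs start from
\begin{equation}\label{eq:division}
p(x,\bar x)=\bar x_1\cdots\bar x_n\;g(x_1/\bar x_1,\ldots,x_n/\bar x_n)
\end{equation}
and invoke the division elimination theorem of \citet{strassen}. That
construction translates the inputs away from the poles, expands reciprocals as
power series, splits every node into homogeneous parts to discard the unwanted
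terms, and translates back. \citet[Remark~8.2]{ab} and
\citet[footnote to Lemma~1]{cdf} state that using interpolation within this
construction lowers the size to $O(sn)$. The latter paper also gives a proof by
inclusion--exclusion, which takes the same division elimination step as a lemma.

Our proof uses no division nodes, power series, or homogeneous parts, and it
never alters an internal node of the given circuit. We choose a line on which
all the quotients in Equation~\ref{eq:division} are already polynomials at $n+1$
points, and we interpolate along that line. Extracting a coefficient by
interpolation is a standard device, usually credited to Ben-Or \citep[see][]{nw},
and reading a marginal of $g$ from a univariate leading coefficient is due to
\citet{pgcs} and \citet{hrk}. Our contribution is the choice of line. The affine
relations among the six polynomials are those of \citet{bzv}; we verify them
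again so that the proof relies on no outside result.

Sections~\ref{sec:network}--\ref{sec:fourier} contain the whole proof. The two
sections after them are supplements. Section~\ref{sec:size} obtains size $O(sn)$
from the same identity, and Section~\ref{sec:categorical} simplifies and extends
the companion hardness result for categorical variables.

\section{Background}\label{sec:background}

Let $[n]=\{1,\ldots,n\}$, and let $v_S\in\{0,1\}^n$ be the indicator vector of
$S\subseteq[n]$. We write $x=(x_1,\ldots,x_n)$ and
$\bar x=(\bar x_1,\ldots,\bar x_n)$ for $2n$ independent indeterminates, and we
read expressions such as $1-x$ coordinatewise. All polynomial equalities are
formal identities over $\mathbb{R}$. A distribution is given by its mass function
$\Pr:\{0,1\}^n\to\mathbb{R}$. Our transformations use neither nonnegativity nor
normalization, so until Section~\ref{sec:categorical} we let $\Pr$ be any real
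function on $\{0,1\}^n$.

\begin{definition}
A \emph{circuit} is a directed acyclic graph with a single root. Each leaf is a
variable or a real constant, and each other node takes either the product or a
real-weighted sum of its children. The circuit computes the polynomial at its
root, and its \emph{size} is its number of edges.
\end{definition}

We assume that $n$ and the size $s$ are at least $1$, so there are at most $s$
leaves. Substituting for each variable an affine function of at most two
variables therefore gives a circuit of size $O(s)$, as does scaling the output.

\begin{definition}
The \emph{completion} of a multilinear polynomial
$f(x)=\sum_{S\subseteq[n]}c_S\prod_{i\in S}x_i$ is
\[
\C[f](x,\bar x)=\sum_{S\subseteq[n]}c_S\prod_{i\in S}x_i\prod_{i\notin S}\bar x_i .
\]
\end{definition}

Completion is linear in $f$. By expanding, we see that it sends
$\prod_{i=1}^n(\alpha_i+\beta_ix_i)$ to
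$\prod_{i=1}^n(\alpha_i\bar x_i+\beta_ix_i)$ for any reals $\alpha_i,\beta_i$.

\section{Network and Generating Polynomials}\label{sec:network}

We begin with the pair of semantics that carries the whole difficulty.

\subsection{Network Polynomials}

Following \citet{darwiche}, the \emph{network polynomial} of $\Pr$ is
\[
p(x,\bar x)=\sum_{S\subseteq[n]}\Pr(v_S)\prod_{i\in S}x_i\prod_{i\notin S}\bar x_i .
\]
Every marginal is a single value of this polynomial: take $(x_i,\bar x_i)$ to be
$(1,0)$, $(0,1)$, or $(1,1)$ according as the $i$th variable is fixed to $1$,
fixed to $0$, or summed out. So any semantics that can be efficiently transformed
to this one supports tractable marginal inference.

\subsection{Generating Polynomials}

The circuits of \citet{pgcs} instead compute the \emph{generating polynomial}
\[
g(x)=\sum_{S\subseteq[n]}\Pr(v_S)\prod_{i\in S}x_i .
\]
As they observed, $g(x)=p(x,1)$, which is transformation~2. In the other
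direction $p(x,\bar x)=\C[g]$, so our task is to compute a completion. For
$k=0,1,\ldots,n$, define
\[
w_k=\frac{(-1)^k}{k!\,(n-k)!},
\qquad
h_k(y)=\frac{1-\prod_{j\in[n]\setminus\{k\}}(1-jy)}{y}.
\]
The numerator of $h_k$ has no constant term, so $h_k$ is a polynomial of degree
less than $n$ with integer coefficients.

\begin{lemma}\label{lem:identity}
Every multilinear polynomial $f$ in $n$ variables satisfies
\begin{equation}\label{eq:identity}
\C[f](x,\bar x)=\sum_{k=0}^n w_k\Bigl(\prod_{i=1}^n(1-k\bar x_i)\Bigr)\,
f\bigl(x_1h_k(\bar x_1),\ldots,x_nh_k(\bar x_n)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By linearity we may take $f=\prod_{i\in S}x_i$. The definition of $h_k$ gives
\begin{equation}\label{eq:key}
(1-ky)\,h_k(y)=\frac{1-ky-\prod_{j\in[n]}(1-jy)}{y}=h_0(y)-k .
\end{equation}
Hence the right side of Equation~\ref{eq:identity} is $\sum_{k=0}^n w_k\,q(k)$, where
\[
q(t)=\prod_{i\in S}x_i\bigl(h_0(\bar x_i)-t\bigr)\prod_{i\notin S}(1-t\bar x_i)
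=\C[f]\cdot(-t)^n+\text{lower powers of }t .
\]
The difference operator $(Dq)(t)=q(t)-q(t+1)$ kills constants and sends $(-t)^d$
to $d(-t)^{d-1}$ plus lower powers, so $D^nq=n!\,\C[f]$. By the binomial theorem,
we also have
\[
(D^nq)(0)=\sum_{k=0}^n(-1)^k\binom nk q(k)=n!\sum_{k=0}^n w_k\,q(k).\qedhere
\]
\end{proof}

Reading the identity as a circuit, with $f=g$, gives transformation~1.

\begin{theorem}\label{thm:completion}
From a circuit of size $s$ for a multilinear polynomial $f$ in $n$ variables, one
can build in polynomial time a circuit of size $O(sn^2)$ for $\C[f]$.
\end{theorem}

\begin{proof}
Make $n+1$ copies of the circuit. In copy $k$, replace each leaf $x_i$ by a
circuit for $x_ih_k(\bar x_i)$, which has size $O(n)$ by Horner's rule. Each copy
now has size $O(sn)$, and combining the copies as in Equation~\ref{eq:identity}
adds $O(n^2)$ edges. The new constants are rationals of $O(n\log (n+1))$ bits and
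can be computed from their definitions in polynomial time.
\end{proof}

Only the output $f$ has to be multilinear; internal nodes may have any degree.
For an example, let $n=2$. Then $h_0=3-2y$, $h_1=2$, and $h_2=1$, so
\begin{align*}
p(x,\bar x)={}&\tfrac12\,g\bigl((3-2\bar x_1)x_1,\,(3-2\bar x_2)x_2\bigr)
-(1-\bar x_1)(1-\bar x_2)\,g(2x_1,2x_2)\\
&+\tfrac12(1-2\bar x_1)(1-2\bar x_2)\,g(x_1,x_2).
\end{align*}
At $x=(1,1)$ and $\bar x=(0,0)$, where Equation~\ref{eq:division} divides by
zero, this reads $\Pr(1,1)=\frac12g(3,3)-g(2,2)+\frac12g(1,1)$.

To see where $h_k$ comes from, restrict the network polynomial to the line whose
$i$th pair of coordinates is $\bigl(x_i(c_i-t),\,1-t\bar x_i\bigr)$. The
coefficient of $(-t)^n$ is $p(x,\bar x)$ for any offsets $c_i$. We use this
freedom to make $c_i-k$ divisible by $1-k\bar x_i$ for all $k=0,\ldots,n$ at once.
Equation~\ref{eq:key} says that $c_i=h_0(\bar x_i)$ works, with quotients
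$h_k(\bar x_i)$.

\section{Likelihood Polynomials}\label{sec:likelihood}

The \emph{likelihood polynomial}, studied by \citet{roth}, is the unique
multilinear polynomial that agrees with $\Pr$ on $\{0,1\}^n$:
\[
p(x)=\sum_{S\subseteq[n]}\Pr(v_S)\prod_{i\in S}x_i\prod_{i\notin S}(1-x_i).
\]
The substitution $p(x)=p(x,1-x)$ is transformation~3. Its converse,
transformation~4, is again a completion.

\begin{theorem}\label{thm:likelihood}
From a circuit of size $s$ for the likelihood polynomial of $\Pr$, one can build
in polynomial time a circuit of size $O(sn^2)$ for its network polynomial.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:completion} gives a circuit for the completion of $p(x)$, which is
\[
\sum_{S\subseteq[n]}\Pr(v_S)\prod_{i\in S}x_i\prod_{i\notin S}(\bar x_i-x_i).
\]
Replace each $\bar x_i$ by $x_i+\bar x_i$.
\end{proof}

\section{Fourier Transforms}\label{sec:fourier}

Three polynomials of Figure~\ref{fig:main} remain. They are the \emph{Fourier
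polynomial}, its network form, and the likelihood polynomial moved to the domain
$\{-1,1\}^n$:
\begin{align*}
\hat p(x)&=2^{-n}\sum_{S\subseteq[n]}\Pr(v_S)\prod_{i\in S}(1-2x_i),\\
\hat p(x,\bar x)&=\sum_{T\subseteq[n]}\hat p(v_T)\prod_{i\in T}x_i\prod_{i\notin T}\bar x_i,\\
p_{-1,1}(x)&=p\bigl((1-x)/2\bigr).
\end{align*}
The first definition says that $\hat p(x)=2^{-n}g(1-2x)$. Since $x\mapsto1-2x$
and $x\mapsto(1-x)/2$ are inverse substitutions, we have transformations 5, 6,
11, and 12. The last four follow from a symmetry noted by \citet{bzv}.

\begin{proposition}\label{prop:fourier}
The function $v\mapsto\hat p(v)$ on $\{0,1\}^n$ has network polynomial
$\hat p(x,\bar x)$, likelihood polynomial $\hat p(x)$, and generating polynomial
$p_{-1,1}(x)$.
\end{proposition}

\begin{proof}
The first claim is a definition, and the second holds because $\hat p(x)$ is
multilinear. For the third, write
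\[
p_{-1,1}(x)=2^{-n}\sum_{S\subseteq[n]}\Pr(v_S)\prod_{i\in S}(1-x_i)\prod_{i\notin S}(1+x_i).
\]
The coefficient of $\prod_{i\in T}x_i$ is
$2^{-n}\sum_S\Pr(v_S)(-1)^{|S\cap T|}=\hat p(v_T)$.
\end{proof}

We can now collect the transformations into the main theorem of \citet{bzv}.

\begin{theorem}\label{thm:main}
For every distribution on $n$ binary variables, each edge of
Figure~\ref{fig:main} is a polynomial-time transformation of circuits. It takes
size $s$ to size $O(sn^2)$ if starred and to size $O(s)$ otherwise. In
particular, all six semantics are polynomially equivalent and support tractable
marginal inference.
\end{theorem}

\begin{proof}
Transformations 1--6, 11, and 12 are given above. By
Proposition~\ref{prop:fourier}, transformations 7, 8, 9, 10 are transformations
1, 2, 3, 4 applied to the function $v\mapsto\hat p(v)$ in place of $\Pr$. Any
vertex of the figure can be reached from any other along at most five edges, at
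most one of them starred.
\end{proof}

\section{Circuit Size}\label{sec:size}

So far we have computed each $h_k(\bar x_i)$ separately. Sharing this work saves
a factor of $n$, which gives an explicit proof of the bound stated by
\citet{ab} and \citet{cdf}.

\begin{proposition}\label{prop:sharing}
Theorems~\ref{thm:completion}, \ref{thm:likelihood}, and~\ref{thm:main} hold with
$O(sn)$ in place of $O(sn^2)$.
\end{proposition}

\begin{proof}
It suffices to treat Theorem~\ref{thm:completion}. We use the familiar
prefix--suffix method for products that omit one factor. For $J\subseteq[n]$,
define the polynomial $H_J(y)$ by $1-yH_J=\prod_{j\in J}(1-jy)$. Then
$H_\emptyset=0$, $H_{\{j\}}=j$, and for disjoint $J$ and $K$,
\[
H_{J\cup K}=H_J+H_K-yH_JH_K .
\]
At most $2n$ uses of this rule give $H_J$ for all prefixes and suffixes $J$ of
$[n]$, including $h_0=H_{[n]}$. Another $n$ uses give every
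$h_k=H_{[n]\setminus\{k\}}$. So all the inputs $x_ih_k(\bar x_i)$ together cost
$O(n^2)$ edges, and Equation~\ref{eq:identity} has a circuit of size $O(sn+n^2)$.

This is $O(sn)$ if $n\le s$. If $n>s$, choose $s$ variables that include all
those occurring in the circuit. Complete $f$ in these variables alone, and
multiply by $\bar x_i$ for every other $i$. The size is $O(s^2+n)=O(sn)$.
\end{proof}

The number of copies cannot be lowered. This is a statement about identities
like Equation~\ref{eq:identity}, not a lower bound for arbitrary circuits.

\begin{proposition}\label{prop:optimal}
Let $b_k$ and $a_{k,i}$ be fixed polynomials in $x,\bar x$ such that
$\C[f]=\sum_{k=1}^m b_k\,f(a_{k,1},\ldots,a_{k,n})$ for every multilinear $f$ in
$n$ variables. Then $m\ge n+1$.
\end{proposition}

\begin{proof}
Suppose $m\le n$, and consider the point $x=1$, $\bar x=0$. Let $\alpha_i$ be the
value of $a_{i,i}$ there for $i\le m$, and let $\alpha_i=0$ for $i>m$. For
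$f=\prod_{i=1}^n(x_i-\alpha_i)$, every summand vanishes at this point, whereas
$\C[f]=\prod_{i=1}^n(x_i-\alpha_i\bar x_i)$ equals $1$.
\end{proof}

\section{Categorical Distributions}\label{sec:categorical}

For variables with values in $\{0,\ldots,r-1\}$, the generating polynomial has
the likelihood $\Pr(d_1,\ldots,d_n)$ as its coefficient of
$x_1^{d_1}\cdots x_n^{d_n}$. \citet{bzv} show that computing a likelihood from a
circuit for this polynomial is \#P-hard when $r\ge4$, by first making a matrix
sparse without changing its permanent. \citet{ab} prove hardness of marginals for
$r=4$, and for $r=3$ they prove hardness of queries that restrict each variable
to a set of values.

The sparsification can be skipped. \citet[Proposition~4]{ajs} observe that the
permanent is the coefficientwise product of $\prod_i\sum_jx_{ij}$ and
$\prod_j\sum_ix_{ij}$. We adapt their observation by complementing the monomials
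of the second polynomial, which turns it into a statement about an ordinary
product.

\begin{theorem}\label{thm:hard}
For every $r\ge3$, computing a likelihood from a circuit for the generating
polynomial of a distribution with $r$ categories is \#P-hard.
\end{theorem}

\begin{proof}
Computing $\per M=\sum_{\sigma\in S_n}\prod_iM_{i,\sigma(i)}$ for
$M\in\{0,1\}^{n\times n}$ is \#P-hard under polynomial-time Turing reductions
\citep{valiant}. We may assume that $M$ has no zero row. In $n^2$ variables
$x_{ij}$, let
\[
G=\Bigl(\prod_{i=1}^n\sum_{j=1}^nM_{ij}x_{ij}\Bigr)
\Bigl(\prod_{j=1}^n\sum_{i=1}^n\prod_{l\ne i}x_{lj}\Bigr).
\]
This is a circuit of size $O(n^3)$. Every variable has degree at most two in $G$,
and the coefficients are nonnegative with sum $Z=n^n\prod_i\sum_jM_{ij}>0$. So
$G/Z$ is the generating polynomial of a distribution supported on
$\{0,1,2\}^{n\times n}$.

The first factor is the sum of $\prod_{e\in A}x_e$ over the sets $A$ consisting
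of one nonzero position of $M$ from each row. The second is the sum of
$\prod_{e\notin B}x_e$ over the sets $B$ consisting of one position from each
column. Two such monomials multiply to $\prod_{i,j}x_{ij}$ exactly when $A=B$,
and the sets of both kinds correspond to the nonzero terms of $\per M$. The
all-ones assignment therefore has likelihood $(\per M)/Z$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The equivalence of network, likelihood, generating, and Fourier circuits follows
from one finite-difference identity and affine changes of variables. Each
transformation uses at most $n+1$ copies of the given circuit and leaves their
internal nodes untouched. Like division elimination, the construction introduces
negative weights and need not preserve decomposability. For decomposable
circuits, the separate structure-preserving transformations of \citet{bzv},
which we have not revisited, remain the appropriate ones.

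\end{document}
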